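# Time-dependent phase fields in fluid dynamic shape optimization: attainable flows and the turnpike property in the sharp interface limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider shape and topology optimization for the Navier–Stokes equations in a bounded domain of dimension two or three, with no-slip walls and a stationary force of arbitrary size. Obstacles are porous media, described by a phase field that may change freely in time. We determine all flows attainable in the sharp interface limit, in which the permeability of the obstacles tends to zero. They are exactly the solenoidal fields that satisfy the energy inequality; nothing else remains of the momentum equation.

For $L^2$ tracking on the whole domain and a force that is not a gradient, we deduce a time-integrated exponential turnpike estimate in this limit, for every target, initial velocity and viscosity. The turnpike is the projection of the target onto an explicit ellipsoid. In simply connected planar domains, for an open dense set of targets whose solenoidal part lies outside the ellipsoid, it is better than every stationary design by a fixed margin. For these targets the stationary optimal shape is therefore not the turnpike.

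**Keywords.** Navier–Stokes equations, shape optimization, phase-field method, turnpike property, bilinear control

**MSC Codes.** 35Q93, 49Q10, 49J45, 76D55, 93B05

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be bounded. This paper concerns the minimization of

$$
J^\varepsilon_T(u,\varphi)=\frac1T\int_0^T\Big[\int_\Omega \big(|u-u_d|^2+\beta_\varepsilon(\varphi)|u|^2\big)\,dx+\gamma\,\mathbb E_\varepsilon(\varphi(t))\Big]dt \tag{1}
$$

subject to

$$
\begin{aligned}
\partial_tu+\alpha_\varepsilon(\varphi)u-\mu\Delta u+(u\cdot\nabla)u+\nabla p&=f,\qquad \operatorname{div}u=0,\\
u|_{\partial\Omega}&=0,\qquad u(0)=u_0 .
\end{aligned}\tag{2}
$$

The phase field $\varphi=\varphi(t,x)$ equals $1$ in the fluid and $-1$ in the obstacle, where it produces the friction $\overline\alpha_\varepsilon=\alpha_\varepsilon(-1)$. The Ginzburg–Landau energy $\mathbb E_\varepsilon$ replaces the perimeter. As is usual for the shape turnpike problem, the design may be chosen anew at each time, and its variation in time is not penalized. We are interested in large $T$ and in the limit $\varepsilon\to0$, $\overline\alpha_\varepsilon\to\infty$.

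**Contribution.** Friction can only remove energy, so every solution of (2) satisfies

$$
\frac{d}{dt}\frac12\|u\|_{L^2}^2+\mu\|\nabla u\|_{L^2}^2\le\int_\Omega f\cdot u\,dx. \tag{3}
$$

Our main result, Theorem 4.6, is the converse as $\varepsilon\to0$. Every solenoidal field that vanishes on $\partial\Omega$ and satisfies (3), starting from the energy of $u_0$, is an $L^2$ limit of solutions of (2). The obstacle can be a single small ball at a time. The time during which it is present, its time-integrated perimeter and the work done by its friction all tend to zero. Theorem 4.9 then identifies the closure of the reachable set as a ball with an explicit radius.

This solves the turnpike problem for (1)–(2) in the sharp interface limit, with no smallness assumption, whenever $f$ is not a gradient (Theorems 6.1 and 6.2). The turnpike solves a convex problem that contains neither a shape nor the convection term. In simply connected planar domains, and for generic targets outside the feasible set of that problem, stationary designs cannot approach it (Theorem 6.3).

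**Literature review.** The porous medium model is due to Borrvall and Petersson [BP]; for its phase-field version see [GHHK]. The closest work is that of Hinze, Kahle and Simon [HKS]. For planar flows, small stationary forcing and time-independent phase fields, they prove that optimal values and, along subsequences, optimal designs converge to stationary ones as $T\to\infty$. Related results for time-independent sharp shapes are in [TZZ, Si]. The turnpike property for shapes, and for bilinear control of the Navier–Stokes equations, is named in [HKS] as the further goal.

Time-dependent shapes were studied by Lance, Trélat and Zuazua [LTZ] for linear parabolic equations in which the shape supports a source. They obtain an integral turnpike estimate. The surveys [GZ, TZ] list the exponential estimate for that model as open; we do not treat that model here. Mazari and Ruiz-Balet [MR] prove a turnpike result for a scalar bilinear problem. Zamorano [Za] treats planar Navier–Stokes flow with additive controls under smallness conditions.

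Large controls acting for short times are a standard tool in approximate controllability, both for additive controls [AS] and for bilinear controls of either sign [DN]. Here the control is a nonnegative scalar. The difficulty is to steer the flow without losing energy.

**Motivation.** The mechanism has three parts. First, many thin parallel walls resist only the velocity component normal to them. Second, if they are almost aligned with the flow, they deflect it at first order and dissipate only at second order. Third, the pressure couples deflections made at different places, and their commutators move the velocity in every direction tangent to its energy sphere.

The first part is the lamination used in homogenization [Al]. The second is analogous to the dragging of a quantum state by frequent projections [AV]. For the third we combine nearest points with Lie brackets, an idea that goes back to Bony [Bo]. The passage from dissipativity to an exponential turnpike estimate is in the spirit of [DGSW].

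**Outline.** Sections 2 and 3 contain the model, the assumptions and the quoted tools. Section 4 characterizes the attainable flows. Section 5 introduces the limit problems, and Section 6 treats large time horizons. Section 7 gives two explicit examples.

## 2 Setup and model

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Let $\mathcal V$ be the space of smooth, compactly supported, solenoidal fields. Its closures in $L^2$ and $H^1_0$ are $H$ and $V$, and $P$ is the orthogonal projection onto $H$.

A *design* is a function $\varphi\in L^2(0,T;H^1(\Omega))$ with $|\varphi|\le1$. With a normalizing constant $c_0>0$,

$$
\mathbb E_\varepsilon(\varphi)=\frac1{2c_0}\int_\Omega\Big(\frac\varepsilon2|\nabla\varphi|^2+\frac{1-\varphi^2}{2\varepsilon}\Big)dx .
$$

A pair $(u,\varphi)$ is *admissible* if $\varphi$ is a design and $u$ is a weak solution of (2) in the sense of Section 3. We denote the infimum of (1) over admissible pairs by $M^\varepsilon_T$. We do not assume that it is attained.

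Put

$$
D(v)=\mu\|\nabla v\|^2-(f,v),\qquad F(v)=\|v-u_d\|^2 .
$$

Let $\mathcal A_T$ be the set of $v\in L^\infty(0,T;H)\cap L^2(0,T;V)$ such that, for almost all $s<t$,

$$
\frac12\|v(t)\|^2+\int_s^tD(v)\le\frac12\|v(s)\|^2,\qquad \frac12\|v(t)\|^2+\int_0^tD(v)\le\frac12\|u_0\|^2 . \tag{4}
$$

Its stationary counterpart is the ellipsoid $\mathcal C=\{v\in V: D(v)\le0\}$, which is convex and compact in $H$. Let $v^*$ be the unique minimizer of $F$ on $\mathcal C$, and set $m^*=F(v^*)$. The following summarizes Theorems 4.6, 6.1 and 6.2.

**Claim 2.1.** *Let Assumption 3.1 hold.*

1. *The limits in $L^2(0,T;H)$ of solutions of (2) as $\varepsilon\to0$ are exactly the elements of $\mathcal A_T$.*
2. *If $Pf\ne0$, then $|M^\varepsilon_T-m^*|\le C/T+\delta(\varepsilon)$, where $\delta(\varepsilon)\to0$ as $\varepsilon\to 0$.*
3. *If $Pf\neq0$ and admissible pairs satisfy $J^\varepsilon_T(u_\varepsilon,\varphi_\varepsilon)-M^\varepsilon_T\to0$, then*
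$$
\limsup_{\varepsilon\to0}\int_s^{T-s}\|u_\varepsilon-v^*\|^2dt\le Ce^{-cs},\qquad 0\le s\le T/2 .
$$

*Here $C$, $c>0$ and $\delta(\varepsilon)$ do not depend on $T$.*

**Remark 2.2.** In [HKS] the tracking term carries the weight $(1+\varphi)/2$. With homogeneous boundary data, the design $\varphi\equiv-1$ then removes both that term and $\mathbb E_\varepsilon$, and its cost is $O(1/T+1/\overline\alpha_\varepsilon)$. The limit problem would be trivial, so we omit the weight. Section 4 does not depend on the objective.

## 3 Preliminaries and standing assumptions

**Assumption 3.1.**

1. $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded, connected and smooth.
2. The data satisfy $\mu,\gamma>0$, $u_0\in H$ and $f,u_d\in L^2(\Omega)^d$.
3. The functions $\alpha_\varepsilon,\beta_\varepsilon$ are continuous on $[-1,1]$, and for some $C_\beta$ independent of $\varepsilon$,
$$
0=\alpha_\varepsilon(1)\le\alpha_\varepsilon\le\alpha_\varepsilon(-1)=\overline\alpha_\varepsilon,\qquad 0\le\beta_\varepsilon\le C_\beta\,\alpha_\varepsilon,\qquad \lim_{\varepsilon\to0}\overline\alpha_\varepsilon=\infty .
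$$

No growth rate of $\overline\alpha_\varepsilon$ is required. The interpolations used in the computations of [HKS] satisfy part 3. We denote the Stokes operator by $A$ and the eigenvalues of $\mu A$ by $\kappa_1\le\kappa_2\le\dots$.

Let $a(t,x)\ge0$ be bounded and measurable, and take it in place of $\alpha_\varepsilon(\varphi)$ in (2). A *weak solution* is a field $u\in C_w([0,T];H)\cap L^2(0,T;V)$ that satisfies the usual weak formulation and

$$
\frac12\|u(t)\|^2+\int_s^t\Big(D(u)+\int_\Omega a|u|^2dx\Big)\le\frac12\|u(s)\|^2 \tag{5}
$$

for $s=0$ and almost every $s>0$, and all $t\ge s$. The Galerkin method gives existence, and for $d=2$ the solution is unique; see [Te].

**Lemma 3.2.** *Let $w$ be Lipschitz on $[0,T]$ with values in a finite-dimensional subspace of $\mathcal V$, and put*

$$
\mathcal N_a(w)=\partial_tw+P\big(aw-\mu\Delta w+(w\cdot\nabla)w-f\big).
$$

*Then every weak solution satisfies*

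$$
\sup_{[0,T]}\|u-w\|\le\exp\Big(\int_0^T\|\nabla w\|_{L^\infty}\Big)\Big(\|u(0)-w(0)\|+\int_0^T\|\mathcal N_a(w)\|\Big).
$$

*Proof.* Test the equation with $w$ and combine the result with (5) for $s=0$. Dropping the nonnegative terms $\mu\|\nabla(u-w)\|^2$ and $\int_\Omega a|u-w|^2$, we find that $y=\|u-w\|$ satisfies

$$
\tfrac12y(t)^2\le\tfrac12y(0)^2+\int_0^t\big(\|\nabla w\|_{L^\infty}y^2+\|\mathcal N_a(w)\|\,y\big).
$$

Gronwall's lemma gives the assertion. ∎

We use three further known facts.

**(F1) Mosco convergence** [Mo]. Let $L_j,L$ be bounded nonnegative self-adjoint operators on a Hilbert space, with quadratic forms $Q_j,Q$. Suppose that $\liminf Q_j(w_j)\ge Q(w)$ whenever $w_j\rightharpoonup w$. Suppose also that each $w$ in a dense set is a strong limit of elements $w_j$ with $Q_j(w_j)\to Q(w)$. Then $e^{-tL_j}\to e^{-tL}$ strongly for every $t\ge0$.

**(F2) Nearest points** (Stechkin; see [Ed]). Given a nonempty closed subset of a Hilbert space, the points that have a nearest point in it are dense.

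**(F3) The kernel of $P$.** If $h\in L^2$ has compact support in $\Omega$, then $Ph(x)=\int G(x,y)h(y)\,dy$ outside that support. Here $G=-\nabla_x\nabla_yN$, and $N$ is the Neumann function of the Laplacian. Thus $G$ is continuous off the diagonal, $G(\cdot,y)$ is harmonic in $\Omega\setminus\{y\}$, and for unit vectors $\theta$,

$$
G(y+r\theta,y)=c_d\,r^{-d}(d\,\theta\otimes\theta-I)+O(1)\quad\text{as }r\to0,\qquad c_d\ne0 .
$$

Finally, fix any $r_0>0$. Let $\mathcal K$ consist of the empty set and all balls of radius at most $r_0$ whose closures lie in $\Omega$. Put $\varphi^\emptyset_\varepsilon=1$ and, for $K=B(x_0,r)$,

$$
\varphi^K_\varepsilon(x)=\cos\big(\min\{\pi,\,(r-|x-x_0|)_+/\varepsilon\}\big).
$$

For each $K\in\mathcal K$, as $\varepsilon\to0$,

$$
\mathbb E_\varepsilon(\varphi^K_\varepsilon)=O(1),\qquad \alpha_\varepsilon(\varphi^K_\varepsilon)/\overline\alpha_\varepsilon\to1_K\quad\text{boundedly a.e.} \tag{6}
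$$

A *switching design* is a step function in time whose values are of the form $\varphi_\varepsilon^K$.

## 4 Solutions of the governing equations

### 4.1 Short pulses of friction

If an obstacle occupies $K$ for a time of order $1/\overline\alpha_\varepsilon$, friction and pressure dominate in (2). The rescaled equation is $w'+P(1_Kw)=0$, and we study it first.

For a bounded measurable matrix field $M$, define $L_Mw=P(Mw)$ on $H$. Scalars are identified with multiples of the identity matrix. Let $\mathcal S$ be the set of finite products of the contractions $\exp(-sL_{1_K})$, with $s\ge0$ and $K\in\mathcal K$. Its strong closure $\overline{\mathcal S}$ is a semigroup of contractions.

**Theorem 4.1.** *For every $u\in H$, the closure of $\mathcal Su$ in $H$ is the ball $\{w:\|w\|\le\|u\|\}$.*

The proof uses three lemmas, one for each part of the mechanism.

**Lemma 4.2.** *If $M$ is bounded, symmetric and positive semidefinite, then $e^{-tL_M}\in\overline{\mathcal S}$ for all $t\ge0$.*

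*Proof.* Let $\mathcal M$ be the set of such fields for which the assertion holds. By the Lie product formula, $\mathcal M$ is a convex cone. It is closed under bounded a.e. convergence, since this implies strong convergence of the operators $L_M$ with uniformly bounded norms. By Vitali's covering theorem, $\mathcal M$ contains the indicator of every open subset of $\Omega$. Hence it contains all bounded nonnegative scalars.

By approximation with simple functions and diagonalization, it remains to prove that $a\,\nu\otimes\nu\in\mathcal M$ for a constant unit vector $\nu$ and $0\le a\in C^\infty_c(\Omega)$.

For $j\ge2$, let $\chi_j$ be the $1$-periodic extension of the indicator of $[0,1/j)$. The function $X_j(s)=\int_0^s(j\chi_j-1)$ is periodic, with values in $[0,1]$. Below, $\chi_j$ and $X_j$ are evaluated at $j\nu\cdot x$. Set

$$
a_j=j\chi_ja,\qquad Q_j(w)=\int_\Omega a_j|w|^2,\qquad Q(w)=\int_\Omega a\,(w\cdot\nu)^2 .
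$$

The scalars $a_j$ belong to $\mathcal M$ and converge to $a$ weakly as measures. We check the hypotheses of (F1) on $H$.

For $\zeta\in C^\infty(\overline\Omega)$,

$$
(a_j-a)\zeta\nu=\nabla\big(j^{-1}X_j\,a\zeta\big)-j^{-1}X_j\nabla(a\zeta).
$$

Hence $P(a_j\zeta\nu)\to P(a\zeta\nu)$ strongly. If $w_j\rightharpoonup w$ in $H$, then

$$
Q_j(w_j)\ge2(w_j,a_j\zeta\nu)-\int_\Omega a_j\zeta^2\longrightarrow\int_\Omega a\,(2\zeta\,w\cdot\nu-\zeta^2).
$$

The supremum of the right side over $\zeta$ is $Q(w)$. This proves the lower bound.

Now let $w\in\mathcal V$, extended by zero, and write $w^\tau=w-(w\cdot\nu)\nu$. Define

$$
\Phi_j(x)=x-\frac{X_j}{j(j-1)}\,\nu,\qquad g_j=\frac{j(1-\chi_j)}{j-1},\qquad w_j=\big((w\cdot\nu)\circ\Phi_j\big)\nu+g_j\,w^\tau\circ\Phi_j .
$$

We have $\nabla\Phi_j=I+(g_j-1)\nu\otimes\nu$, and $g_j$ depends only on $\nu\cdot x$. Therefore $\operatorname{div}w_j=g_j(\operatorname{div}w)\circ\Phi_j=0$. For large $j$ the support of $w_j$ is compact in $\Omega$, so $w_j\in H$. Moreover $w_j\to w$ in $L^2$. Since $a_jg_j=0$,

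$$
Q_j(w_j)=\int_\Omega a_j\,(w\cdot\nu)^2\circ\Phi_j\longrightarrow Q(w).
$$

The assertion follows from (F1). ∎

If $W$ is a bounded skew-symmetric matrix field, then $L_W$ is skew-adjoint and $e^{tL_W}$ is an isometry. Let $\mathcal G$ be the group generated by these isometries.

**Lemma 4.3.** *For $u\in H$, the set $\mathcal R=\overline{\mathcal Su}$ is invariant under $\mathcal G$.*

*Proof.* Clearly $\mathcal R$ is invariant under $\overline{\mathcal S}$. Let $W$ be skew with $|W|\le1$, let $w\in\mathcal R$, and let $0<h\le1$. Put

$$
g=\sqrt h\,w-Ww,\qquad M=\frac{g\otimes g}{\sqrt h\,|w|^2},
$$

with $M=0$ where $w=0$. Pointwise, $g\cdot w=\sqrt h\,|w|^2$ and $|g|^2\le2|w|^2$. Thus $M$ is positive semidefinite, $Mw=g$ and $|M|\le2/\sqrt h$. Taylor's formula gives

$$
\|e^{-hL_M}w-e^{hL_W}w\|\le h\|L_Mw+L_Ww\|+\frac{h^2}2\big(\|L_M^2w\|+\|L_W^2w\|\big)\le4h^{3/2}\|u\| .
$$

By Lemma 4.2, $e^{-hL_M}w\in\mathcal R$. Since $e^{hL_W}$ is an isometry, it increases the distance of any point from $\mathcal R$ by at most $4h^{3/2}\|u\|$. Taking $N$ steps of length $h=t/N$, we obtain

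$$
\operatorname{dist}(e^{tL_W}w,\mathcal R)\le4t\sqrt{t/N}\,\|u\|.
$$

Let $N\to\infty$. The same argument applies to $-W$. ∎

**Lemma 4.4.** *Let $w,z\in H$ with $w\ne0$. If $(z,Uw)\le(z,w)$ for all $U\in\mathcal G$, then $z\in\mathbb Rw$.*

*Proof.* Apply the hypothesis to $e^{tL_W}$ and to $e^{tL_W}e^{tL_{W'}}e^{-tL_W}e^{-tL_{W'}}$. Let $t\to0$, and replace $W$ by $-W$. For all bounded skew fields $W,W'$ this gives

$$
(z,Ww)=0,\qquad\big(Wz,P(W'w)\big)=\big(Ww,P(W'z)\big). \tag{7}
$$

By the first identity, $z(x)$ and $w(x)$ are parallel almost everywhere. On the set where they do not both vanish, write $w=b\,\xi$ and $z=c\,\xi$, with a measurable unit vector field $\xi$ and scalar functions $b,c$.

Suppose that $z\notin\mathbb Rw$. Then the ratio $[b:c]$ is not almost everywhere constant. Hence there are disjoint compact sets $E_1,E_2\subset\Omega$ of positive measure such that $c(x)b(y)\ne b(x)c(y)$ on $E_1\times E_2$.

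In the second identity of (7), take constant skew matrices multiplied by indicators of arbitrary measurable subsets of $E_1$ and $E_2$. By (F3), for almost all $(x,y)\in E_1\times E_2$ and all constant skew $W,W'$,

$$
\big(c(x)b(y)-b(x)c(y)\big)\;W\xi(x)\cdot G(x,y)W'\xi(y)=0 .
$$

The vectors $W\xi$ fill the orthogonal complement of $\xi$. Thus almost every $y\in E_2$ has the following property: for each $\eta\perp\xi(y)$, the field $G(\cdot,y)\eta$ is parallel to $\xi$ almost everywhere on $E_1$.

Choose such a point $y_2$ and a unit vector $\eta_2\perp\xi(y_2)$, and put $g_2=G(\cdot,y_2)\eta_2$. This field is real analytic and not identically zero, so its zeros form a null set. We can therefore choose another such point $y_1\ne y_2$ with $g_2(y_1)\ne0$. Define $\eta_1$ and $g_1$ accordingly.

The analytic function $g_1\wedge g_2$ vanishes almost everywhere on $E_1$. It therefore vanishes on the connected set $\Omega\setminus\{y_1,y_2\}$. Approaching $y_1$ from the direction $\theta$ and using (F3), we find that $g_2(y_1)$ is parallel to $d(\theta\cdot\eta_1)\theta-\eta_1$ for every unit vector $\theta$. Taking $\theta=\eta_1$, and then $\theta$ at an angle $\pi/4$ to $\eta_1$, gives two independent vectors. This contradicts $g_2(y_1)\ne0$. ∎

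*Proof of Theorem 4.1.* We may assume $\|u\|=1$. Let $\Sigma$ be the unit sphere of $H$. The set $\mathcal O=\mathcal R\cap\Sigma$ is closed and nonempty, and it is $\mathcal G$-invariant by Lemma 4.3.

Suppose that $\mathcal O\ne\Sigma$. By (F2) there is $z\ne0$, with $z/\|z\|\notin\mathcal O$, that has a nearest point $w\in\mathcal O$. This point maximizes $(z,\cdot)$ on $\mathcal O$. Lemma 4.4 forces $w=-z/\|z\|$, which is the unique minimizer of $(z,\cdot)$ on $\Sigma$. Hence $\mathcal O=\{w\}$. But then Lemma 4.4 applies to every $z\in H$ and gives $H=\mathbb Rw$, which is absurd.

Thus $\Sigma\subset\mathcal R$. Since $\overline{\mathcal S}$ contains $e^{-t}I$ for $t\geq0$ and consists of contractions, $\mathcal R$ is the unit ball. ∎

**Corollary 4.5.** *Let $w_0,w_1\in\mathcal V$ satisfy $\|w_1\|\le\|w_0\|$, and let $\eta>0$. There are $s_*>0$, a step function $K:[0,s_*]\to\mathcal K$, and a Lipschitz path $z$ from $w_0$ to $w_1$ in a finite-dimensional subspace of $\mathcal V$, such that*

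$$
\int_0^{s_*}\|z'+P(1_{K(s)}z)\|\,ds\le\eta .
$$

*Proof.* Theorem 4.1 gives an exact solution that starts at $w_0$ and ends within $\eta/2$ of $w_1$. Project it orthogonally onto a finite-dimensional subspace of $\mathcal V$ containing $w_0$ and $w_1$. By dominated convergence, the integrated residual is below $\eta/2$ if the subspace is large enough. Then append the straight segment to $w_1$, with $K=\emptyset$. ∎

### 4.2 Attainable flows

**Theorem 4.6.** *Let Assumption 3.1 hold and let $T>0$.*

1. *The set $\mathcal A_T$ is closed in $L^2(0,T;H)$. It contains every weak solution with initial value $u_0$, for every bounded friction $a\ge0$.*
2. *Let $v\in\mathcal A_T$ and $\eta>0$. There are $\varepsilon_0,\delta_0>0$ and, for each $\varepsilon<\varepsilon_0$, a switching design $\varphi$ such that every corresponding weak solution with $\|u(0)-u_0\|\le\delta_0$ satisfies*
$$
\|u-v\|_{L^2(0,T;H)}+\int_0^T\!\!\int_\Omega\alpha_\varepsilon(\varphi)|u|^2+\int_0^T\mathbb E_\varepsilon(\varphi)+\big|\{t:\varphi(t)\not\equiv1\}\big|\le\eta. \tag{8}
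$$

We reduce part 2 to a special class. Call $v=q\,n$ *elementary* if $n$ is a step function with values in $\{n\in\mathcal V:\|n\|=1\}$ and the scalar $q$ solves

$$
q'=(f,n)-\mu\|\nabla n\|^2q,\qquad q(0)=\|u_0\|. \tag{9}
$$

We take $n$ right-continuous and constant near $T$. Elementary fields satisfy (4) with equality.

**Lemma 4.7.** *Elementary fields are dense in $\mathcal A_T$ with respect to the norm of $L^2(0,T;H)$.*

*Proof.* Let $v\in\mathcal A_T$ and $r=\|v\|$. By (4), the energy $e=r^2/2$ has a right-continuous representative of bounded variation. It satisfies $e'\le-D(v)$ as measures and $e(0)\le\|u_0\|^2/2$.

Fix $\delta>0$ and a unit field $n_0\in\mathcal V$ with $(f,n_0)\ge0$. Put $\rho=(r-\delta)_+$. Let $n=v/r$ where $r>\delta$, and $n=n_0$ elsewhere. Then $n\in L^2(0,T;V)$ and $\|v-\rho n\|\le\delta$.

For nondecreasing $\Phi\in C^1$, the chain rule gives $\Phi(e)'\le-\Phi'(e)D(v)$. Approximating $(\sqrt{2e}-\delta)_+$ by such functions, we obtain

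$$
\rho'\le1_{\{r>\delta\}}(b-cr)\le b-c\rho,\qquad b=(f,n),\quad c=\mu\|\nabla n\|^2. \tag{10}
$$

Choose a step function $\hat n$ with unit values in $\mathcal V$, and define $\hat b,\hat c$ from it in the same way. Taking $\hat n$ close to $n$ in $L^2(0,T;V)$, we can ensure that

$$
\|\rho(\hat n-n)\|_{L^2(0,T;H)}+\int_0^T\big(|b-\hat b|+\rho|c-\hat c|\big)\le\delta .
$$

Take a partition $(t_k)$ of mesh $h$. Let $\hat q$ solve $\hat q'=\hat b-\hat c\hat q$ between the nodes, with

$$
\hat q(0^-)=\|u_0\|,\qquad\hat q(t_k)=\min\{\hat q(t_k^-),\rho(t_k)\}.
$$

The function $(\rho-\hat q)_+$ starts at zero and does not increase at the nodes. By (10), it therefore stays below $\delta$. On the other hand, $\hat q\le\rho(t_k)+h\|f\|$ on $[t_k,t_{k+1})$. Since $\rho$ has bounded variation,

$$
\limsup_{h\to0}\|\hat q-\rho\|_{L^2(0,T)}\le\delta\sqrt T .
$$

It remains to remove the finitely many jumps of $\hat q$. Each multiplies $\hat q$ by a factor in $[0,1]$. Insert an interval of length $\tau=\sigma/(\mu\|\nabla n_1\|^2)$ on which the direction is a unit field $n_1\in\mathcal V$. On this interval, (9) multiplies $q$ by $e^{-\sigma}$, up to an error of at most $\tau\|f\|$. Since $\|\nabla n_1\|$ can be arbitrarily large, $\tau$ can be arbitrarily small. The flow of (9) is contractive, so these errors do not grow. Hence $\hat q\hat n$ is a limit of elementary fields, and letting $\delta\to0$ finishes the proof. ∎

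**Proposition 4.8.** *Part 2 of Theorem 4.6 holds for elementary $v$, with $\|u(T)-v(T)\|$ added to the left side of (8).*

*Proof.* Let $\sigma\in(0,1)$.

*Step 1: free motion with jumps.* Let $\Pi$ be the $L^2$-orthogonal projection onto a finite-dimensional space $Z\subset\mathcal V$ that contains the values of $n$. Put

$$
y=\Pi\big(f+\mu\Delta v-(v\cdot\nabla)v\big).
$$

The expression in brackets ranges over a bounded subset of a finite-dimensional space. We choose $Z$ so large that replacing $\Pi$ by $P$ changes $y(t)$ by at most $\sigma$. Since $((n\cdot\nabla)n,n)=0$, equation (9) gives $(y,n)=q'$.

Take a partition $0=t_0<\dots<t_N=T$ of mesh $h$ that contains the jump times of $n$. Define

$$
w(t)=v(t_k)+\int_{t_k}^ty,\qquad t_k\le t<t_{k+1}.
$$

Then $(w,n)=q$, and consequently

$$
\|w(t_k^-)\|\ge|q(t_k)|=\|w(t_k)\|. \tag{11}
$$

For $k=0$ we arrange (11) by choosing $w(0^-)\in\mathcal V$ with $\|w(0^-)\|=\|u_0\|$ and $\|w(0^-)-u_0\|\le\sigma$.

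We have $w-v=O(h)$ uniformly in $Z$. For small $h$, between the nodes,

$$
\|w-v\|\le\sigma,\qquad\|\mathcal N_0(w)\|\le2\sigma,\qquad\|\nabla w\|_{L^\infty}\le\|\nabla v\|_{L^\infty}+1 .
$$

*Step 2: replacing jumps by pulses.* By (11), Corollary 4.5 applies to each of the $N$ jumps, with tolerance $\sigma/N$. Denote the resulting objects by $s_k,K_k,z_k$. They do not depend on $\varepsilon$.

At the $k$-th jump, insert a time interval of length $s_k/\overline\alpha_\varepsilon$. With $s$ equal to $\overline\alpha_\varepsilon$ times the time elapsed in that interval, set

$$
w_\varepsilon=z_k(s),\qquad\varphi=\varphi_\varepsilon^{K_k(s)} .
$$

Outside these intervals, set $\varphi=1$ and let $w_\varepsilon$ be the delayed field $w$. Restrict both to $[0,T]$. The total inserted time $\tau_\varepsilon$ tends to zero. The field $w_\varepsilon$ is Lipschitz, $w_\varepsilon\to w$ in $L^2(0,T;H)$, and $w_\varepsilon(T)\to w(T^-)$.

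Let $a=\alpha_\varepsilon(\varphi)$. On the inserted intervals, the viscous, convective and force terms contribute $O(\tau_\varepsilon)$ to $\int\|\mathcal N_a(w_\varepsilon)\|$. By (6) and the change of variables from $t$ to $s$, the time derivative and the friction together contribute at most $\sigma+o(1)$. These intervals add only $O(\tau_\varepsilon)$ to $\int\|\nabla w_\varepsilon\|_{L^\infty}$.

For small $\varepsilon$ and $\|u(0)-u_0\|\le\sigma$, Lemma 3.2 now yields

$$
\|u-v\|_{L^2(0,T;H)}+\|u(T)-v(T)\|\le C\sigma ,
$$

where $C$ depends only on $v$ and $T$. By (6), the last two terms in (8) are $O(\tau_\varepsilon)$.

*Step 3: the work of the friction.* By (5),

$$
\int_0^T\!\!\int_\Omega a|u|^2\le\frac12\|u(0)\|^2-\frac12\|u(T)\|^2-\int_0^TD(u).
$$

The right side is upper semicontinuous with respect to $(u(0),u(T),u)\in H\times H\times L^2(0,T;H)$. It vanishes at $(u_0,v(T),v)$, because $v$ satisfies the energy equality. It is therefore arbitrarily small when $\sigma$ is small. ∎

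*Proof of Theorem 4.6.* Weak solutions belong to $\mathcal A_T$ by (5). By (4) and Young's inequality, $\mathcal A_T$ is bounded in $L^\infty(0,T;H)\cap L^2(0,T;V)$. A sequence converging in $L^2(0,T;H)$ has a subsequence that converges in $H$ at almost every time. Lower semicontinuity of $\int_s^tD$ then preserves (4), which proves part 1. Part 2 follows from Lemma 4.7 and Proposition 4.8. ∎

### 4.3 Attainable final states

For $r\ge0$ let

$$
\mathcal H(r)=\sup\big\{(f,n)-\mu r\|\nabla n\|^2:\ n\in V,\ \|n\|=1\big\}.
$$

This function is finite, convex and lower semicontinuous, hence continuous on $[0,\infty)$. It is nonincreasing, and $\mathcal H(0)=\|Pf\|\ge0$. Therefore $R'=\mathcal H(R)$, $R(0)=\|u_0\|$, has a unique nonnegative solution. Since $\mathcal H(r)\le\|f\|-\kappa_1r$,

$$
R(t)\le\max\{\|u_0\|,\ \|f\|/\kappa_1\}. \tag{12}
$$

**Theorem 4.9.** *Let Assumption 3.1 hold and let $T>0$. Every weak solution starting from $u_0$ satisfies $\|u(T)\|\le R(T)$. Conversely, if $y\in H$ and $\|y\|\le R(T)$, there are switching designs for which all weak solutions of (2) satisfy $u(T)\to y$ in $H$ as $\varepsilon\to0$.*

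*Proof.* Inequality (10) gives $\rho'\le\mathcal H(\rho)$. As $\mathcal H$ is nonincreasing, $\rho\le R$. Letting $\delta\to0$ and using weak continuity proves the bound.

Let $\eta>0$. By continuity and compactness there is a step function $n$ with unit values in $\mathcal V$ such that $(f,n)-\mu R\|\nabla n\|^2\ge R'-\eta$ on $[0,T]$. The solution of (9) then satisfies $q\ge R-\eta T$.

Shortly before $T$, reduce $q$ to approximately $\|y\|$ if necessary, as at the end of the proof of Lemma 4.7. If $y\neq0$, use a direction close to $y/\|y\|$ on a final, very short interval. In this way $v(T)$ is arbitrarily close to $y$ for an elementary field $v$, and Proposition 4.8 applies. ∎

## 5 The optimization problems

From now on we assume $Pf\ne0$ unless stated otherwise. Constants $C,c>0$ may depend on the data in Assumption 3.1, but not on $T$ or $\varepsilon$. The limit problem on a finite horizon is

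$$
M_T=\inf_{v\in\mathcal A_T}\frac1T\int_0^TF(v)\,dt .
$$

Theorem 4.6 and $0\le\beta_\varepsilon\le C_\beta\alpha_\varepsilon$ immediately give

$$
M^\varepsilon_T\ge M_T,\qquad\lim_{\varepsilon\to0}M_T^\varepsilon=M_T. \tag{13}
$$

### 5.1 First-order optimality conditions for the stationary limit problem

Since $Pf\ne0$, the function $D$ takes negative values. The convex problem defining $v^*$ therefore has a multiplier $\lambda\ge0$ with

$$
v^*+\lambda\mu Av^*=P\Big(u_d+\frac\lambda2f\Big),\qquad\lambda D(v^*)=0. \tag{14}
$$

We have $\lambda>0$ exactly when $Pu_d\notin\mathcal C$. Expanding the quadratic function $F+\lambda D$ at $v^*$ gives

$$
F(v)+\lambda D(v)=m^*+\|v-v^*\|^2+\lambda\mu\|\nabla(v-v^*)\|^2,\qquad v\in V. \tag{15}
$$

Together with (5), this shows that every weak solution satisfies

$$
\int_0^T\Big(\|u-v^*\|^2+\lambda\mu\|\nabla(u-v^*)\|^2+\lambda\int_\Omega a|u|^2\Big)\le\int_0^T\big(F(u)-m^*\big)+\frac\lambda2\|u(0)\|^2. \tag{16}
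$$

The same inequality holds on $\mathcal A_T$, with $a=0$ and with $u_0$ in place of $u(0)$.

### 5.2 A comparison field

For $v^*\ne0$ and $r\ge0$, put

$$
k=\frac{\mu\|\nabla v^*\|^2}{\|v^*\|^2},\qquad\vartheta(t)=1+\Big(\frac r{\|v^*\|}-1\Big)e^{-kt},\qquad v^{[r]}(t)=\vartheta(t)v^* .
$$

Then $\|v^{[r]}(0)\|=r$ and $\vartheta\geq0$, and

$$
\frac d{dt}\frac12\|v^{[r]}\|^2+D(v^{[r]})=\vartheta\,D(v^*)\le0, \tag{17}
$$

with equality if $\lambda>0$. For $v^*=0$, put $v^{[r]}=0$. In both cases $v^{[\|u_0\|]}$ belongs to $\mathcal A_T$ and converges exponentially to $v^*$. With (16) we conclude that

$$
|M_T-m^*|\le C/T. \tag{18}
$$

## 6 Long time behavior of minima

The first result is uniform in the horizon. In particular, the order of the limits $T\to\infty$ and $\varepsilon\to0$ does not matter.

**Theorem 6.1.** *Let Assumption 3.1 hold and let $Pf\ne0$. There is a function $\delta(\varepsilon)$, tending to zero as $\varepsilon\to0$, such that for all $T>0$,*

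$$
m^*-\frac CT\le M^\varepsilon_T\le m^*+\frac CT+\delta(\varepsilon).
$$

*Every admissible pair satisfies*

$$
\frac1T\int_0^T\big(\|u-v^*\|^2+\gamma\mathbb E_\varepsilon(\varphi)\big)dt\le J^\varepsilon_T(u,\varphi)-M^\varepsilon_T+\frac CT+\delta(\varepsilon). \tag{19}
$$

*Proof.* The lower bound follows from (13) and (18).

For the upper bound, fix $T_1\ge1$. Apply Theorem 4.6 on $[0,T_1]$ twice: to $v^{[\|u_0\|]}$ with initial value $u_0$, and to $v^{[0]}$ with initial value $0$. For small $\varepsilon$ we obtain two designs for which the integral of the running cost in (1) over $[0,t]$ is at most $m^*t+C$, for all $t\le T_1$. Here $C$ is independent of $T_1$. The second design achieves this for all initial values of norm at most some $\delta_0(T_1)>0$.

To prevent errors from accumulating, we stop the fluid between cycles. Use $\varphi\equiv-1$ for a time $\overline\alpha_\varepsilon^{-1/2}$. During this time (5) gives

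$$
\frac d{dt}\|u\|^2+\overline\alpha_\varepsilon\|u\|^2\le\|f\|^2/\overline\alpha_\varepsilon .
$$

All states are bounded by (12), so the final norm is below $\delta_0(T_1)$ for small $\varepsilon$. The stop costs at most $C$. Indeed, $\mathbb E_\varepsilon(-1)=0$, and the work of the friction is bounded by (5).

Use the first design once, and then alternate the stop with the second design. Concatenating weak solutions gives an admissible pair with

$$
TJ^\varepsilon_T\le m^*T+C(1+T/T_1).
$$

Since $T_1$ is arbitrary, the upper bound follows. Combining it with (16) gives (19). ∎

**Theorem 6.2 (Exponential turnpike).** *Let Assumption 3.1 hold and let $Pf\ne0$. For all $\varepsilon,T>0$ and $0\le s\le T/2$, every admissible pair satisfies*

$$
\int_s^{T-s}\|u-v^*\|^2dt\le Ce^{-cs}+CT\big(J^\varepsilon_T(u,\varphi)-M_T\big). \tag{20}
$$

*For fixed $T$, the last term tends to zero as $\varepsilon\to0$ along every family with $J^\varepsilon_T(u_\varepsilon,\varphi_\varepsilon)-M^\varepsilon_T\to0$.*

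*Proof.* The last assertion follows from (13). To prove (20), let $v\in\mathcal A_T$ be arbitrary and put

$$
\Gamma=\int_0^TF(v)-TM_T,\qquad\ell(t)=\|v(t)-v^*\|^2,\qquad e(t)=\tfrac12\|v(t)\|^2 .
$$

By (16) and (18),

$$
\int_0^T\ell\le C+\Gamma. \tag{21}
$$

We claim that for almost every $s\in(0,T/2-1)$,

$$
I(s):=\int_s^{T-s}\ell\le C\big(\ell(s)+\ell(T-s)\big)+\Gamma. \tag{22}
$$

This says that $I\le-CI'+\Gamma$. Together with (21) and the monotonicity of $I$, it gives $I(s)\le Ce^{-cs}+C\Gamma$ on $[0,T/2]$. Taking $v=u$ then proves (20).

To prove (22), we replace $v$ on a subinterval by another field. If the result belongs to $\mathcal A_T$, this lowers $\int F$ by at most $\Gamma$. We may assume that $s$ and $T-s$ are continuity points of the representative of $e$ used in Lemma 4.7, and that it agrees with $\frac12\|v\|^2$ there.

*Case 1: $v^*=0$.* Replace $v$ by zero on $(s,T)$. This gives $\int_s^T(F(v)-m^*)\le\Gamma$. By (4), $\int_s^TD(v)\le e(s)=\ell(s)/2$. Hence (15) yields $\int_s^T\ell\le\lambda\ell(s)/2+\Gamma$.

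*Case 2: $v^*\ne0$ and $Pu_d\notin\mathbb Rv^*$.* Here $\lambda>0$. By (14), $D'(v^*)=2(Pu_d-v^*)/\lambda$ is linearly independent of $v^*$. The map $y\mapsto(\frac12\|y\|^2,D(y))$ from $V$ to $\mathbb R^2$ is therefore a submersion at $v^*$. It has a smooth local right inverse $Y$ with $Y(e^*,0)=v^*$, where $e^*=\frac12\|v^*\|^2$.

If $\ell(s)+\ell(T-s)$ exceeds a fixed small constant, (22) follows from (21). Otherwise, let $\tilde e$ be piecewise linear, with the values $e(s),e^*,e^*,e(T-s)$ at the times $s,\ s+1,\ T-s-1,\ T-s$. The field $\tilde v=Y(\tilde e,-\tilde e')$ satisfies the energy equality and has the same energy as $v$ at both ends. It is thus an allowed replacement, and

$$
\int_s^{T-s}D(v)\le e(s)-e(T-s)=\int_s^{T-s}D(\tilde v).
$$

Using (15) for both fields, we obtain

$$
I(s)\le\int_s^{T-s}\big(F(\tilde v)+\lambda D(\tilde v)-m^*\big)+\Gamma\le C\big(|e(s)-e^*|^2+|e(T-s)-e^*|^2\big)+\Gamma .
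$$

This implies (22).

*Case 3: $v^*\ne0$ and $Pu_d\in\mathbb Rv^*$.* If $\lambda>0$, then $D'(v^*)$ is a multiple of $v^*$. Pairing with $v^*$ and using $D(v^*)=0$ shows that $D'(v^*)=kv^*$. For either $\lambda>0$ or $\lambda=0$, define

$$
\Lambda(t)=\lambda\big(1-e^{-k(T-t)}\big),\qquad\mathcal L_t(y)=F(y)+\Lambda(t)D(y)-\tfrac12\Lambda'(t)\|y\|^2 .
$$

Since $\Lambda'=k(\Lambda-\lambda)\le0$, the point $v^*$ is critical for $\mathcal L_t$, and

$$
\mathcal L_t(y)-\mathcal L_t(v^*)=\big(1-\tfrac12\Lambda'\big)\|y-v^*\|^2+\Lambda\mu\|\nabla(y-v^*)\|^2\ge\|y-v^*\|^2 .
$$

Multiplying $e'\le-D(v)$ by $\Lambda\ge0$ and using $\Lambda(T)=0$ gives

$$
\int_s^T\big(\Lambda D(v)-\Lambda'e\big)\le\Lambda(s)e(s).
$$

By (17), equality holds for the allowed replacement $\tilde v(t)=v^{[\|v(s)\|]}(t-s)$ on $(s,T)$. Hence

$$
\int_s^T\ell\le\int_s^T\big(\mathcal L_t(\tilde v)-\mathcal L_t(v^*)\big)dt+\Gamma\le C\big(\|v(s)\|-\|v^*\|\big)^2+\Gamma\le C\ell(s)+\Gamma .
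$$

This proves (22) in the last case. ∎

We now compare $v^*$ with what time-independent designs can achieve.

**Theorem 6.3.** *Let Assumption 3.1 hold, let $Pf\ne0$, and let $\Omega\subset\mathbb R^2$ be simply connected. For every $u_d$ in an open dense subset of $\{u_d\in L^2:Pu_d\notin\mathcal C\}$ there are $c_*,T_*>0$ with the following property. For every $\varepsilon>0$ and every time-independent design $\varphi$,*

$$
J^\varepsilon_T(u,\varphi)\ge m^*+c_*\qquad\text{for all }T\ge T_*,
$$

*and every corresponding steady solution $v$ satisfies $F(v)\ge m^*+c_*$.*

*Proof.* Write $y\in V$ as $y=\nabla^\perp\psi_y$ with $\psi_y\in H^2_0(\Omega)$. Then $\psi_yy=\frac12\nabla^\perp(\psi_y^2)$ lies in $V$ and depends continuously on $y$. Define the homogeneous quartic polynomial

$$
\Theta(y)=(f,y)\big(\nabla y,\nabla(\psi_yy)\big)-\|\nabla y\|^2(f,\psi_yy).
$$

*Step 1: the conclusion holds if $\lambda>0$ and $\Theta(v^*)\ne0$.* Steady solutions lie in the bounded set $\mathcal C$, and they are weak solutions that are constant in time. If either assertion fails, we therefore find $T_j\to\infty$, time-independent frictions $a_j$, and weak solutions $u_j$ with bounded initial values such that

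$$
\limsup_{j\to\infty}\frac1{T_j}\int_0^{T_j}F(u_j)\le m^*.
$$

By (16), the time means of $\|\nabla(u_j-v^*)\|^2$ and of $\int_\Omega a_j|u_j|^2$ tend to zero.

Let $\bar u_j$ be the time mean of $u_j$. Then $\bar u_j\to v^*$ and $z_j:=\psi_{\bar u_j}\bar u_j\to z^*:=\psi_{v^*}v^*$ in $V$. Test the equation with $z_j$ and average in time. By (12), the time derivative contributes $O(1/T_j)$. Because $a_j$ does not depend on time, the friction contributes $\int_\Omega a_j\psi_{\bar u_j}|\bar u_j|^2$. This tends to zero by Jensen's inequality and the embedding $H^2\subset L^\infty$. The convection term tends to

$$
\big((v^*\cdot\nabla)v^*,\psi_{v^*}v^*\big)=-\frac12\int_\Omega|v^*|^2\,v^*\cdot\nabla\psi_{v^*}=0 .
$$

Thus $\mu(\nabla v^*,\nabla z^*)=(f,z^*)$. Since also $\mu\|\nabla v^*\|^2=(f,v^*)$, we get $\Theta(v^*)=0$, a contradiction.

*Step 2: $\Theta$ is not identically zero.* Choose $y_0\in\mathcal V$ with $(f,y_0)\ne0$. For $x_0\in\Omega$ let $y_h=\nabla^\perp[h\,\zeta((x-x_0)/h)]$, where $\zeta\in C_c^\infty(\mathbb R^2)$ and $\|\nabla^2\zeta\|_{L^2}=1$. As $h\to0$, we have $y_h\rightharpoonup0$ in $V$, $y_h\to0$ in $L^4$, and $\psi_{y_h}\to0$ uniformly. Moreover, $|\nabla y_h|^2$ converges to the unit mass at $x_0$. Hence

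$$
\Theta(y_0+y_h)\longrightarrow\Theta(y_0)+(f,y_0)\,\psi_{y_0}(x_0)-(f,\psi_{y_0}y_0).
$$

The right side is not constant in $x_0$, so $\Theta\not\equiv0$.

*Step 3: genericity.* The projection $u_d\mapsto v^*$ is continuous into $H$. On the open set where $Pu_d\notin\mathcal C$, it is continuous into $V$, because $\mu\|\nabla v^*\|^2=(f,v^*)$ there. Thus $\Theta(v^*)\ne0$ is an open condition.

For density, fix a target with $\lambda>0$. By (14), $v^*\in\operatorname{dom}A$. Let $y^*=v^*$ if $v^*\ne0$. Otherwise, choose $y^*\in\operatorname{dom}A\setminus\{0\}$ with $(f,y^*)=0$. By Step 2, $(f,y)\Theta(y)$ is a nonzero polynomial on $\operatorname{dom}A$. There are therefore $y_j\to y^*$ in $\operatorname{dom}A$ at which it does not vanish. The fields

$$
v_j=\frac{(f,y_j)}{\mu\|\nabla y_j\|^2}\,y_j
$$

satisfy $D(v_j)=0$ and $\Theta(v_j)\ne0$, and they converge to $v^*$ in $\operatorname{dom}A$. The targets $u_d+(I+\lambda\mu A)(v_j-v^*)$ converge to $u_d$ in $L^2$. By (14), their projections onto $\mathcal C$ are the $v_j$. ∎

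**Remark 6.4.** For the targets in Theorem 6.3, all steady flows of all stationary designs stay a fixed $L^2$ distance from $v^*$. By (19), nearly optimal flows are close to $v^*$ in time average when $\varepsilon$ is small and $T$ is large. Hence, for each sufficiently small fixed $\varepsilon$, even the time-averaged turnpike property fails with respect to the stationary shape problem. This holds for every viscosity, including the range in which each stationary design has a unique, globally stable steady flow.

## 7 Examples

Let $\phi_i$ be orthonormal eigenfields of $\mu A$ with eigenvalues $\kappa_i$.

**No force.** For $f=0$, Theorem 4.9 gives $R(T)=e^{-\kappa_1T}\|u_0\|$. In particular, the reversed field $-e^{-\kappa_1T}u_0$ can be approximated at time $T$ by using friction alone.

**Feeding an unforced mode.** Let $f=\phi_1$ and $u_d=\theta\phi_j$, with $j>1$ and $\theta>0$. Equation (14) gives

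$$
v^*=\frac{\lambda}{2(1+\lambda\kappa_1)}\,\phi_1+\frac{\theta}{1+\lambda\kappa_j}\,\phi_j,
$$

where $\lambda>0$ is determined by $D(v^*)=0$. As $\theta\to\infty$, this tends to $\phi_1/(2\kappa_1)+\phi_j/(2\sqrt{\kappa_1\kappa_j})$. Half of the power supplied by the force is then dissipated in a mode on which the force does no work.

## 8 Conclusion

When the phase field may vary freely in time, the energy inequality is the only constraint that survives the sharp interface limit of (2). For the tracking problem (1) with a non-gradient force, this gives an explicit turnpike and a time-integrated exponential estimate, in two and three dimensions and for all viscosities. Under the hypotheses of Theorem 6.3, stationary shape optimization does not approximate this problem, however long the horizon.

The proofs give no rate in $\varepsilon$, and the recovering designs switch ever more rapidly. We have not treated a fixed penalty on $\partial_t\varphi$, designs confined to a subdomain, or inflow and outflow conditions.
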